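# A Cubic Minimax Exponent for the Weighted Controlled Direct Effect over Smooth Hidden-Variable DAGs of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjustment sets for the *weighted controlled direct effect* (WCDE) are compared by asymptotic variance, which presumes that a root-$n$ estimator exists. We ask how accurately the WCDE can be estimated at all. We consider DAGs with hidden variables, a binary treatment, a bounded outcome whose parents are observed, and $d$ continuous covariates and mediators. The outcome regression and the conditional densities of the other vertices are $\beta$-Hölder, and these densities are bounded away from zero. The *width* is the largest number of the $d$ variables in the family of any vertex other than the outcome. For every fixed $d\ge 2\kappa$, we prove that the minimax exponent over graphs of width at most $\kappa$ is
$$\min\Big\{\frac12,\ \frac{3\beta}{2\beta+\kappa}\Big\}.$$
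It does not depend on $d$, although the outcome regression may be any Hölder function of all $d$ variables. For $\beta<\kappa/4$, it is the exponent of the cube of the $\kappa$-dimensional nonparametric rate, and is smaller than the classical exponent for adjusting for $\kappa$ variables. For $\beta>\kappa/4$, our estimator is asymptotically linear with the nonparametric influence function. It is a higher-order estimator whose basis is learned from the data by an exponential-time search. The average treatment effect is the special case with no mediators.

## 1 Introduction

The WCDE averages controlled direct effects over the marginal law of the mediators, and has been proposed as evidence of direct discrimination [15]. Lin, Guo and Gan [13] derive its influence function for each valid adjustment set. They compare the resulting variances and recommend adjusting for all parents of the outcome other than the treatment. That set can be large, since a decision may depend on every recorded attribute of an applicant.

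This raises two questions: (1) When is there an estimator with the stated influence function? (2) When there is none, what accuracy is possible? Without graphical structure the answers are discouraging. For the *average treatment effect* (ATE) with $d$ covariates and $\beta$-Hölder nuisance functions, no estimator converges faster than $n^{-4\beta/(4\beta+d)}$ [20]. A sparse graph should help, but two obstacles arise:

- Hidden common causes can remove every conditional independence among the observed variables. Both the outcome regression and the inverse probability weights then depend on all $d$ coordinates.
- Higher-order influence function estimators expand the nuisance functions in a fixed basis. In our setting, every fixed basis of the size that our estimator uses leaves too much bias (Remark 4.4).

**Contributions** We study DAGs with positive $\beta$-Hölder mechanisms, observed parents of the outcome, and width at most $\kappa$. First, for $\beta\le\kappa/4$ and any $\delta>0$, we construct an estimator with error at most $n^{-3\beta/(2\beta+\kappa)+\delta}$, for any fixed $d$ (Theorem 3.1). Second, we prove a matching lower bound on an explicit class of graphs, which determines the minimax exponent when $d\ge2\kappa$ (Theorem 3.3 and Corollary 3.5). In particular, substituting $\kappa$ for $d$ in the classical formula gives the wrong answer for every $\beta<\kappa/4$. Third, for $\beta>\kappa/4$, the same construction has the influence function of [13]. The main tool is a procedure that learns the basis of a higher-order estimator from the data (Lemma 4.2).

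**Outline** Section 2 defines the model and its width. Section 3 states the minimax results. Section 4 builds the estimator in four steps, and Section 5 discusses limitations. Full proofs are in the appendices.

**Related Works** Graphical comparisons of adjustment sets [9, 13, 21] concern the variance of root-$n$ estimators. The closest work on attainable rates is the theory of higher-order influence functions [19, 20]. It attains $n^{-4\beta/(4\beta+d)}$ when the covariate density is smooth enough, and Liu et al. [14] obtain efficiency for $\beta>d/4$ without smoothness of that density. Liu et al. identify data-driven basis selection as an open problem; see also the review [25]. Recent work studies rough covariate densities [2, 10], with rates that still depend on $d$. Other structural assumptions include approximate sparsity [5] and smoothness in estimated nuisance functions [4]. Latent mixtures and graphs are known to reduce the curse of dimensionality in density estimation [23, 24].

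The expression $n^{-3\beta/(2\beta+d)}$ is familiar as the remainder of a second-order expansion [12]. For classical integral functionals, a third-order correction improves on it [11]. In our model the corresponding exponent cannot be improved.

Our proofs use several existing ideas. These are hyperbolic cross approximation [7], truncated multiresolution products [11, 19], weak regularity [8], kernel learning by regularization [16], Maurey's sampling argument [18], Gram matrix estimation for unbalanced low-rank signals [6], and second-moment bounds for spiked matrices [17].

## 2 Problem Setup and the Width of a DAG

**Causal Model** Let $\mathcal G$ be a DAG on $\{A,Y\}\cup\mathbf Z\cup\mathbf U$, where $|\mathbf Z|=d\ge1$ and $\mathbf U$ is hidden. The outcome $Y$ has no children, and $A\in\mathrm{Pa}(Y)\subseteq\{A\}\cup\mathbf Z$. The *family* of $v$ is $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Pa}(v)$. Let $\mathbf Z_1$ be the descendants of $A$ in $\mathbf Z$, and let $\mathbf Z_2=\mathbf Z\setminus\mathbf Z_1$. This partition is known. We observe $n$ independent copies of $(Y,A,\mathbf Z)$.

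**Condition 2.1 (Smooth mechanisms).** Fix $\beta>0$ and $B>2$.

- **C1** $A\in\{0,1\}$, $Y\in[-1,1]$, and every other variable takes values in $[0,1]$.
- **C2** For $v\ne Y$, the conditional density $p_v$ of $v$ given its parents satisfies $p_v\ge1/B$ and $\|p_v\|_\beta\le B$, at each value of $A$.
- **C3** The regression $\mu_a(z)=\mathbb E[Y\mid A=a,\mathbf Z=z]$ satisfies $\|\mu_a\|_\beta\le B$.

Here $\|\cdot\|_\beta$ is the Hölder norm. It bounds the derivatives of order less than $\beta$, and the Hölder constants, with the remaining exponent, of the highest of these derivatives. We write $\mathcal P(\mathcal G)$ for the laws that factorize according to $\mathcal G$ and satisfy Condition 2.1.

**Definition 2.2 (WCDE [13, 15]).** With $\mathbf M'=\mathrm{Pa}(Y)\cap\mathbf Z_1$,
$$\mathrm{WCDE}=\int\big\{\mathbb E[Y\mid do(1,m')]-\mathbb E[Y\mid do(0,m')]\big\}\,p(m')\,dm'.$$

These interventions do not affect $\mathbf Z_2$, and $\mu_a$ depends only on parents of $Y$. Writing $p_1,p_2$ for the marginal densities of $\mathbf Z_1,\mathbf Z_2$, we therefore have
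$$\mathrm{WCDE}=T_1-T_0,\qquad T_a=\int\mu_a(z)\,p_1(z_1)\,p_2(z_2)\,dz.\tag{2.1}$$
If $\mathbf Z_1=\emptyset$, this is the ATE. The influence function of $T_a$ found in [13] is
$$\psi_a=\frac{\mathbb 1\{A=a\}\,p_1(\mathbf Z_1)p_2(\mathbf Z_2)}{p(a,\mathbf Z)}\{Y-\mu_a(\mathbf Z)\}+\int\mu_a(\mathbf Z_1,z_2)p_2(z_2)\,dz_2+\int\mu_a(z_1,\mathbf Z_2)p_1(z_1)\,dz_1-2T_a.\tag{2.2}$$

**Definition 2.3 (Width).** The width of $\mathcal G$ is $\max_{v\ne Y}|\mathrm{Fa}(v)\cap\mathbf Z|$.

Width places no limit on the number of parents of $Y$, or on the number of hidden parents of any other vertex.

## 3 The Minimax Exponent for WCDE

Throughout, $1\le\kappa\le d$ and
$$\varepsilon_n=n^{-3\beta/(2\beta+\kappa)}.$$

**Theorem 3.1 (Upper bound).** Fix $d,\kappa,\beta,B$, the partition $(\mathbf Z_1,\mathbf Z_2)$, and a bound on $|\mathbf U|$. The following statements hold uniformly over all such graphs of width at most $\kappa$ and all $P\in\mathcal P(\mathcal G)$. The estimators use no other knowledge of the graph.

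1. If $\beta\le\kappa/4$, then for every $\delta>0$ there is an estimator with
$$P\big(|\widehat{\mathrm{WCDE}}-\mathrm{WCDE}|>n^{\delta}\varepsilon_n\big)\to0.$$
2. If $\beta>\kappa/4$, there is an estimator with
$$\widehat{\mathrm{WCDE}}-\mathrm{WCDE}=\frac1n\sum_{i=1}^n(\psi_1-\psi_0)(Y_i,A_i,\mathbf Z_i)+o_P(n^{-1/2}).$$

The lower bound applies when hidden variables tie two largest families together. Let $S_v=\mathrm{Fa}(v)\cap\mathrm{Pa}(Y)\cap\mathbf Z$.

**Definition 3.2 (Paired graph).** For $\mathbf D\subseteq\mathbf U\cup\mathrm{Pa}(Y)$, call an edge from $\mathbf D\cap\mathbf U$ into $\mathbf D$ a *link*. The set $\mathbf D$ is a *cluster* if its links connect it and each of its hidden vertices has a child in $\mathbf D$. A cluster is *active* if
$$\partial\mathbf D=\mathrm{Pa}(Y)\cap\bigcup_{v\in\mathbf D}\mathrm{Fa}(v)$$
contains $A$ or meets both $\mathbf Z_1$ and $\mathbf Z_2$. A graph of width $\kappa$ is *paired* if some active cluster contains vertices $v,v'$ with $|S_v\cup S_{v'}|=2\kappa$.

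**Theorem 3.3 (Lower bound).** Let $\mathcal G$ be a paired graph of width $\kappa$. For every $\beta>0$ there is $c>0$ such that, for all large $n$,
$$\inf_{\widehat W}\ \sup_{P\in\mathcal P(\mathcal G)}P\Big(|\widehat W-\mathrm{WCDE}|\ge c\max\{\varepsilon_n,n^{-1/2}\}\Big)\ge\frac25.$$
The infimum includes estimators that know $\mathcal G$.

The proof is in Appendix A. Two mechanisms oscillate at scale $h$ with amplitude $h^\beta$. After the hidden variables are integrated out, only their product remains, with amplitude $h^{2\beta}$. The outcome regression can follow this product with amplitude $h^\beta$, which moves the WCDE by $h^{3\beta}$. The pattern is a rank-one matrix with $h^{-\kappa}$ rows and columns, and cannot be detected reliably while $nh^{2\beta}$ is a small multiple of $h^{-\kappa}$.

**Example 3.4 (Blocks with a common hidden cause).** Let $d\ge2\kappa$. Split $\mathbf Z$ into blocks of size at most $\kappa$, at least two of them of size $\kappa$. Put a complete DAG on each block, with $\mathbf Z_2$ preceding $\mathbf Z_1$. Let a hidden vertex $U$ point to $A$ and to all of $\mathbf Z$, let $A$ point to all of $\mathbf Z_1$, and let $A$ and $\mathbf Z$ point to $Y$. This graph has width $\kappa$. It is paired, through the cluster formed by $U$, $A$ and the last vertices of two full blocks.

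The *minimax exponent* of a model is the supremum of the numbers $e$ such that some estimator has error at most $n^{-e}$ with probability tending to one, uniformly over the model. The two theorems and the example give the following.

**Corollary 3.5 (Minimax exponent).** Under Condition 2.1, the minimax exponent is $\min\{1/2,\,3\beta/(2\beta+\kappa)\}$ on every paired graph of width $\kappa$. For $d\ge2\kappa$, any given partition and any fixed positive bound on $|\mathbf U|$, it is also the minimax exponent over all graphs of width at most $\kappa$.

For example, with Lipschitz mechanisms and twenty blocks of five variables, the exponent is $3/7$. The classical formula gives $1/26$ for one hundred variables and $4/9$ for five.

**Remark 3.6 (The O-set).** Treating the non-parents of $Y$ in $\mathbf Z$ as hidden cannot increase the width. Hence, under Condition 2.1, the variance that [13] assigns to the set $\mathrm{Pa}(Y)\setminus\{A\}$ is attained whenever $\beta>\kappa/4$, whatever the fixed size of that set.

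## 4 An Estimator with a Learned Basis

Hölder balls are nested up to constants, so we may assume $t:=\beta/\kappa<1/2$. Set
$$N_0=n^{1/(1+2t)},\qquad N_1=N_0^{3/2},\qquad m_l=2^{\kappa l},\qquad\alpha_l=2^{-\beta l}=m_l^{-t}.$$
Then
$$\varepsilon_n=N_0^{-3t}=N_1^{-2t},\qquad\varepsilon_n^2=N_1^2/n^3.\tag{4.1}$$
We choose a target bias $\eta$ as follows:

- If $t\le1/4$, fix any $\delta>0$ and put $\eta=n^\delta\varepsilon_n$.
- If $t>1/4$, put $\delta=(4\beta-\kappa)/(16d)$ and $\eta=n^{-1/2-\delta}$.

Constants, including those in $\lesssim$, depend only on $\delta$ and the quantities fixed in Theorem 3.1. Unmarked norms are $L^2$ norms, and $n$ is large.

**Step 1: Removing the Division.** Fix $a$, and write $g(z)=p(a,z)$ and $\nu=\mu_ag$, so that $T_a=\int\nu p_1p_2/g$. For an integer $\bar k\ge2$, define $c_k$ by
$$\frac{1-(1-x)^{\bar k}}{x}=\sum_{k=0}^{\bar k-1}c_kx^k.$$
For a positive pilot estimate $g_0$ of $g$, put $\nu_k=\nu/g_0^{k+1}$. Then
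$$T_a=\sum_{k=0}^{\bar k-1}c_k\int\nu_k\,p_1p_2\,g^k+O\big(\|1-g/g_0\|_\infty^{\bar k}\big).\tag{4.2}$$

Let $\mathcal A(C)$ be the class of functions
$$F(z)=\int\prod_{|S|=\kappa}f_{S,u}(z_S)\,\pi(du),\qquad\|f_{S,u}\|_\beta\le C,$$
where $\pi$ is a probability measure and $S$ ranges over subsets of $\{1,\dots,d\}$. Integrating the DAG factorization shows that $g,p_1,p_2\in\mathcal A(C)$ for a known $C$. A product of boundedly many members of $\mathcal A(C)$ lies in some $\mathcal A(C')$. It thus suffices to estimate integrals $\int\nu g_1\cdots g_k$ in which $\nu$ is merely Hölder and each $g_i$ lies in $\mathcal A(C)$.

**Step 2: Using the Width at Each Resolution.** Put $r=\lceil\beta\rceil\binom d\kappa$. Let $P_j$ project $L^2[0,1]$ onto the functions that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-j}$, and let $P_{-1}=0$. Define the orthogonal projections
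$$\Pi_N=\sum_{2^{j_1+\dots+j_d}\le N}\ \bigotimes_{i=1}^d(P_{j_i}-P_{j_i-1}),\qquad\mathbf P_l=P_l^{\otimes d}.$$

Let $h=2^{-l}$, and give the grid $\mathcal X_l=\{0,h,\dots,1-h\}^d$ the uniform probability measure. The range of $\mathbf P_{l+1}-\mathbf P_l$ has an orthonormal basis $h^{-d/2}\phi((z-x)/h)$, with $x\in\mathcal X_l$ and $\phi\in\Phi$ [1]. Here $\Phi$ is a fixed finite set of bounded functions supported on $[0,1)^d$ and orthogonal to polynomials of degree at most $r$ in each variable. With $f^{l,\phi}(x)=\int f(x+hu)\phi(u)\,du$, Parseval's identity reads
$$\langle f,F\rangle=\langle\mathbf P_{l_0}f,\mathbf P_{l_0}F\rangle+\sum_{l\ge l_0}\sum_{\phi\in\Phi}\langle f^{l,\phi},F^{l,\phi}\rangle.\tag{4.3}$$
We take $l_0$ to be the least integer with $2^{dl_0}\ge\sqrt n$. Taylor's theorem gives $\|f^{l,\phi}\|_\infty\lesssim\alpha_l\|f\|_\beta$. Let $\mathsf E_S$ denote averaging over the grid coordinates outside $S$.

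**Lemma 4.1 (Structure of mixtures).** Let $F\in\mathcal A(C)$.

1. For $N\ge2$, we have $\|F-\Pi_NF\|_\infty\lesssim N^{-t}(\log N)^{O(1)}$. The kernel of $\Pi_N$ satisfies $\Pi_N(z,z)\lesssim N(\log N)^d$.
2. If $\alpha_l\ge1/n$, there are finite sets $\Gamma_0,\dots,\Gamma_l$ of functions $\mathcal X_l\to[-1,1]$, not depending on $F$, with $\log|\Gamma_k|\lesssim m_k\log n$, such that for every $\phi\in\Phi$ and $\rho\in L^2(\mathcal X_l)$,
$$|\langle\rho,F^{l,\phi}\rangle|\lesssim\alpha_l\sum_{k=0}^l\alpha_k\max_{|S|=\kappa,\ \gamma\in\Gamma_k}\|\mathsf E_S(\gamma\rho)\|+\frac{\|\rho\|}n.$$

**Step 3: Learning the Basis.** We next find a small operator that keeps the part of $\nu$ that correlates with $\mathcal A(C)$.

**Lemma 4.2 (Learned smoother).** Suppose $\|\nu\|_\beta\le C$ and $\mathbb E[\xi f(\mathbf Z)]=\langle\nu,f\rangle$ for all $f$, where $\xi$ is observable and $|\xi|\le C$. From $\lfloor n/\log n\rfloor$ observations one can compute an operator $\Omega$, given by a finite matrix in the basis of (4.3), with these properties:

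1. $\|\Omega\|_{\rm op}\le2$, and both $\Omega$ and $\Omega^*$ are the identity on the range of $\mathbf P_{l_0}$.
2. $\|\Omega\|_{\rm HS}^2\lesssim N_1$ if $t\le1/4$, and $\|\Omega\|_{\rm HS}^2=o(n)$ if $t>1/4$.
3. With probability tending to one uniformly,
$$\sup_{F\in\mathcal A(C)}|\langle\nu-\Omega\nu,F\rangle|\lesssim\eta\log^2n.$$

**Proof Sketch of Lemma 4.2.** By Lemma 4.1, we must make the energies $\|\mathsf E_S(\gamma\rho)\|^2$ of the residual $\rho$ small. A product of two independent sample means resolves these energies down to about $\sqrt{m_lm_k}/n$, whereas a squared sample mean has bias of order $m_l/n$. We use such products to select many pairs $(S,\gamma)$ at once, and remove their contribution by ridge regression. Each round shrinks the remaining excess by a power of $n$, so a bounded number of sample splits suffices. The full proof is in Appendix B.2.

**Step 4: Estimating the Product.** Put $Q_0=\Pi_{N_0}$, $Q_1=\Pi_{N_1}-\Pi_{N_0}$ and $Q_2=I-\Pi_{N_1}$. Let $\Sigma\subseteq\{0,1,2\}^k$ consist of the words with at most two nonzero letters and at most one letter 2. Call a random signed measure $\hat f$ a *sample version* of $f$ if $\langle\hat f,v\rangle$ has mean $\langle f,v\rangle$ and variance $O(\|v\|^2/n)$ for every $v$.

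**Lemma 4.3 (Truncated product).** Fix $k$ and $g_1,\dots,g_k\in\mathcal A(C)$. Let $\|\nu\|_\beta\le C$, and let $\Omega$ be a fixed operator satisfying the three bounds of Lemma 4.2 for a class $\mathcal A(C')$ containing $\prod_ig_i$. Given independent sample versions $\hat\nu,\hat g_1,\dots,\hat g_k$, put
$$J=\int\nu\prod_ig_i,\qquad\widehat J=\sum_{\sigma\in\Sigma}\int(\Omega\hat\nu)\prod_iQ_{\sigma_i}\hat g_i.$$
If $t\le1/4$, then $\mathbb E(\widehat J-J)^2\lesssim\eta^2(\log n)^{O(1)}$. If $t>1/4$, then
$$\widehat J-J=\Big\langle\hat\nu-\nu,\prod_ig_i\Big\rangle+\sum_i\Big\langle\hat g_i-g_i,\ \nu\prod_{j\ne i}g_j\Big\rangle+o_P(n^{-1/2}).$$

Each integral in $\widehat J$ is well defined, because at most one factor is a measure and the others are piecewise polynomials. Substituting these estimates in (4.2) gives the estimator of Theorem 3.1 (Appendix B.4).

**Remark 4.4 (A fixed basis does not suffice in Step 3).** Let $d\ge2\kappa$ and $N\ge1$. For every nonrandom $\Omega$ with $\|\Omega\|_{\rm HS}^2\le N$, there are $\nu$ with $\|\nu\|_\beta\le C$ and $F\in\mathcal A(C)$ such that $\langle\nu-\Omega\nu,F\rangle\gtrsim N^{-3t/2}$ (Appendix B.5). For $t\le1/4$ and $N\asymp N_1$, a fixed operator therefore has worst-case bias at least of order $\varepsilon_n^{3/4}$. The learned operator has bias $O(n^\delta\varepsilon_n\log^2n)$.

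## 5 Discussion

Under smooth and positive mechanisms, the worst-case exponent for the WCDE depends on the width of the graph and not on the size of the adjustment set. The hidden variables never have to be recovered, and the outcome regression needs no low-dimensional structure.

Several questions remain. For $\beta\le\kappa/4$ our bounds differ by an arbitrarily small power of $n$, so root-$n$ estimability at $\beta=\kappa/4$ is not settled. On graphs that are not paired the upper bound holds, but faster rates may be possible. The constants depend on $d$ and $|\mathbf U|$, and the estimator needs $\beta$, $\kappa$ and the model bounds as inputs. Finally, Step 3 searches an exponentially large set. We do not know whether a polynomial-time estimator can attain the same exponent.

# Appendix

## A Proof of Theorem 3.3

Let $\mathbf D,v,v'$ be as in Definition 3.2, so that $S_v$ and $S_{v'}$ are disjoint and of size $\kappa$. Under the null law $P_0$, all variables are independent and uniform, with $Y\in\{-1,1\}$. Its WCDE is zero.

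**Sign functions.** Number the vertices and links of $\mathbf D$ by $1,\dots,L$. Let $b:[0,1]\to[0,1]$ be smooth, compactly supported in $(0,1)$, and equal to one on an interval. Define $\chi_j(x)$ as the $j$th Rademacher function times $b(2^Lx\bmod1)$. These functions are smooth, and all equal one on a common interval $I_0$. A product of them integrates to zero if some $\chi_j$ occurs in it exactly once.

**Bumps.** Let $h=|I_0|/\ell$ for an integer $\ell$, and divide $I_0^{S_v}$ into $m=\ell^\kappa$ cubes with lower corners $x_j$. Fix a nonzero smooth $\phi_0$, compactly supported in $(0,1)$, with $|\phi_0|\le1$ and $\int\phi_0=0$. For $s\in\{-1,1\}^m$, put
$$\zeta_s(z)=\sum_{j=1}^ms_j\prod_{i\in S_v}\phi_0\Big(\frac{z_i-x_{j,i}}h\Big).$$
Define $\zeta'_{s'}$ in the same way on $S_{v'}$. The functions $h^\beta\zeta_s$, $h^\beta\zeta'_{s'}$ and $h^\beta\zeta_s\zeta'_{s'}$ have Hölder norms bounded uniformly in $h$.

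**Mechanisms.** For $w\in\mathbf D$, let $f_w$ be the product of the following factors:

- For each link $e$ with endpoint $w$, the function $\chi_e$ evaluated at the tail of $e$.
- The function $h^\beta\zeta_s$ if $w=v$, the function $h^\beta\zeta'_{s'}$ if $w=v'$, and $\prod_{i\in S_w}\chi_w(z_i)$ otherwise.
- The sign $2a-1$ at exactly one vertex if $A\in\partial\mathbf D$. This vertex is $A$ if $A\in\mathbf D$, and otherwise a child of $A$ in $\mathbf D$.

Each $f_w$ depends only on $\mathrm{Fa}(w)$ and has mean zero in $w$. For hidden $w$, this is because $w$ has an outgoing link. For $w\in\mathbf Z$, it is because $w\in S_w$. For $w=A$, it is because of the sign. Give $w$ the conditional density $1+cf_w$ relative to the uniform law, with $c>0$ small. Vertices outside $\mathbf D\cup\{Y\}$ stay uniform.

Expand $\prod_{w\in\mathbf D}(1+cf_w)$ as a sum over subsets of $\mathbf D$. Every nonempty proper subset contains exactly one endpoint of some link, so its term vanishes when $\mathbf U$ is integrated out. The density of $(A,\mathbf Z)$ relative to the uniform law is therefore
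$$1+\Delta,\qquad\Delta=c'h^{2\beta}\Xi,\qquad\Xi=\zeta_s\,\zeta'_{s'}\,\Xi_0,$$
where $0<c'\le c$. The function $\Xi_0$ is a fixed nonzero product of sign functions, including $2a-1$ if $A\in\partial\mathbf D$. We may take it to be free of the coordinates in $S_v\cup S_{v'}$, since every $\chi_j$ equals one on $I_0$.

The function $\Xi$ depends only on $\partial\mathbf D$ and has mean zero in each of these variables separately. Because $\mathbf D$ is active, $p_1=p_2=1$.

Let $Y\in\{-1,1\}$ have regression
$$\mu_a=\frac{c\,h^\beta(2a-1)\,\Xi}{1+\Delta}.$$
For small $c$, this defines a law $P_{s,s'}\in\mathcal P(\mathcal G)$. Since $\int\Xi\,dz=0$, formula (2.1) gives
$$\mathrm{WCDE}(P_{s,s'})=-cc'h^{3\beta}\sum_a\int\frac{\Xi^2}{1+\Delta}\,dz\le-c''h^{3\beta},$$
with $c''>0$ independent of $h,s,s'$.

**Indistinguishability.** The likelihood ratio of one observation against $P_0$ is
$$1+\Xi\,\{c'h^{2\beta}+ch^\beta(2a-1)y\}.$$
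For sign pairs $(s,s')$ and $(\tilde s,\tilde s')$, the $P_0$-inner product of these ratios is
$$1+c_hh^{2\beta}\,\frac{(s\cdot\tilde s)(s'\cdot\tilde s')}{m^2},\qquad0<c_h\le1.$$
Choose $h\asymp n^{-1/(2\beta+\kappa)}$ so that $x:=c_hnh^{2\beta}/m\le1/2$. Let $\bar P$ be the average of the $n$-sample laws over uniform signs. If $X,X'$ are independent sums of $m$ random signs, each divided by $\sqrt m$, then
$$1+\chi^2(\bar P,P_0^n)\le\mathbb Ee^{xXX'}\le\mathbb Ee^{x^2X^2/2}\le(1-x^2)^{-1/2}\le2/\sqrt3.$$
The total variation distance is thus below $1/5$. Every estimator errs by at least $c''h^{3\beta}/2$ with probability at least $2/5$, either under $P_0$ or under some $P_{s,s'}$. This gives the bound of order $\varepsilon_n$.

For the bound of order $n^{-1/2}$, compare $P_0$ with the law that changes only $\mu_a$, to $(2a-1)/(4\sqrt n)$. The $\chi^2$ divergence of the samples is at most $e^{1/16}-1$, and the same argument applies. ∎

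## B Proofs of Results in Section 4

### B.1 Proof of Lemma 4.1

By convexity, it suffices to treat $F=\prod_Sf_S$. Let $f_{S,\le k}$ be the piecewise Taylor polynomial of $f_S$ on the dyadic cubes of side $2^{-k}$, so that $\|f_S-f_{S,\le k}\|_\infty\lesssim\alpha_k$.

**Part 1.** Put $f_{S,k}=f_{S,\le k}-f_{S,\le k-1}$, with $f_{S,\le-1}=0$. Then $F$ is the sum of the products $\prod_Sf_{S,k_S}$, each of sup norm $O(2^{-\beta\sum_Sk_S})$. Such a product lies in the range of $\bigotimes_iP_{j_i}$, where $j_i=\max_{S\ni i}k_S$. Since $\sum_ij_i\le\kappa\sum_Sk_S$, it is fixed by $\Pi_N$ whenever $\kappa\sum_Sk_S\le\log_2N$. The other products have total sup norm $O(N^{-t}(\log N)^{O(1)})$.

The projection $\Pi_N$ is a sum of $O((\log N)^d)$ operators, each bounded on $L^\infty$ and with kernel diagonal $O(N)$. Both claims follow.

**Part 2.** The product $\prod_Sf_{S,\le l}$ has zero $(l,\phi)$ coefficients. Ordering the sets $S$ and telescoping gives
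$$F-\prod_Sf_{S,\le l}=\sum_S(f_S-f_{S,\le l})G_S,\qquad G_S=\prod_{S'<S}f_{S',\le l}\prod_{S'>S}f_{S'}.$$
For fixed $u$, the function $x\mapsto(f_S-f_{S,\le l})(x+hu)$ depends only on $x_S$ and is $O(\alpha_l)$. By Cauchy–Schwarz,
$$|\langle\rho,F^{l,\phi}\rangle|\lesssim\alpha_l\sup_{S,u}\big\|\mathsf E_S\{\rho\,G_S(\cdot+hu)\}\big\|.$$

We now approximate $G=G_S(\cdot+hu)$ on the grid. For $k<l$, replace each factor by $f_{S',\le k}(\cdot+hu)$. This is a piecewise polynomial with $O(m_k)$ bounded coefficients, which we round to multiples of $1/n$. The resulting product $G^{(k)}$ is within $O(\alpha_k)$ of $G$ in sup norm. For $k=l$, round the $m_l$ values of each factor instead, which gives $\|G^{(l)}-G\|_\infty\lesssim1/n$.

Each $G^{(k)}$ belongs to a fixed set of log-cardinality $O(m_k\log n)$. With $G^{(-1)}=0$, the increments $G^{(k)}-G^{(k-1)}$ are bounded by $C'\alpha_k$. Let $\Gamma_k$ consist of all possible increments divided by $C'\alpha_k$. The triangle inequality completes the proof. ∎

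### B.2 Proof of Lemma 4.2

We use two known inequalities.

First, a square-integrable martingale satisfies $P(|M_q|\ge x,\ [M]_q+\langle M\rangle_q\le y)\le2e^{-x^2/(2y)}$ [3, Theorem 2.1]. For i.i.d. variables $\zeta_1,\dots,\zeta_q$ and constants $V,x>0$, this implies
$$P\Big(|\bar\zeta-\mathbb E\zeta|>\sqrt{6Vx/q},\ \ \overline{\zeta^2}+\mathbb E\zeta^2\le V\Big)\le2e^{-x}.\tag{B.1}$$

Second, consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $b$. If its mean has norm at most $x/6$, the matrix Chernoff bound [22, Theorem 1.1] gives
$$P(\|\text{sum}\|_{\rm op}\ge x)\le p\,2^{-x/b}.\tag{B.2}$$

**Step 1: Reduction to One Level.** We take $\Omega$ to be block diagonal in (4.3). It is the identity on the range of $\mathbf P_{l_0}$. It is zero on the levels $l\ge l_0$ with $\alpha_l^2\le\eta$, and these contribute $O(\eta)$ to the bias in total. There are $O(\log n)$ remaining levels, each with a grid of size polynomial in $n$. On each remaining pair $(l,\phi)$, $\Omega$ acts as $I-R$ for a contraction $R$ constructed below. This gives property 1.

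Fix such a pair. Write $m=m_l$, $\alpha=\alpha_l$ and $\theta=\nu^{l,\phi}$, so that $\|\theta\|\le C_1\alpha$ for a known $C_1$. Each observation gives a grid function
$$X(x)=\xi\,h^{-d}\phi\big((\mathbf Z-x)/h\big).$$
It is supported at one point, and satisfies $\mathbb EX=\theta$ and $\mathbb E\langle X,f\rangle^2\lesssim\|f\|^2$.

Call $k\le l$ *relevant* if $\alpha^2\alpha_k>\eta$. A *block of type $k$* is a triple $b=(k,S,\gamma)$ with $k$ relevant, $|S|=\kappa$ and $\gamma\in\Gamma_k$. Put
$$W_bf=\mathsf E_S(\gamma f),\qquad\omega_b=\alpha_k,\qquad\|f\|_*=\max_b\omega_b\|W_bf\|.$$
Then $\|W_b\|_{\rm op}\le1$, $\|W_b\|_{\rm HS}^2\le m$ and $\|W_bX\|^2\lesssim m$. In particular, $\|f\|_*\le\|f\|$.

Let $\Lambda=n^{\delta/4}$ and $\bar D=m\alpha^4/\eta^2$. We will construct $R$ so that
$$\|I-R\|_{\rm HS}^2\lesssim\bar D,\qquad\|R\theta\|_*\lesssim\eta/\alpha.\tag{B.3}$$
The first bound will always hold, and the second will fail with probability $O(\Lambda^{-1}\log^2n)$.

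Apply part 2 of Lemma 4.1 to $\rho=R\theta$. Each relevant type contributes $O(\eta)$ by (B.3). Each other type contributes $O(\alpha^2\alpha_k)=O(\eta)$, since $R$ is a contraction. Summing over types and levels gives property 3.

For property 2, note that $\bar D=m^{1-4t}/\eta^2$.

- If $t\le1/4$, then $\alpha^2>\eta$ implies $m<N_1$, so $\bar D\le N_1n^{-2\delta}$ by (4.1).
- If $t>1/4$, then $m\ge n^{\kappa/(2d)}$ implies $m^{1-4t}\le n^{-8\delta}$, so $\bar D\le n^{1-6\delta}$.

Summing over levels and adding the rank $O(\sqrt n)$ of $\mathbf P_{l_0}$ gives property 2.

The construction rests on the following inequality, valid for every relevant $k$:
$$\Theta_k:=\frac{m\,m_k\,\alpha^4\alpha_k^4}{\eta^4n^2}=\frac{(mm_k)^{1-4t}}{\eta^4n^2}\le\Lambda^{-16}.\tag{B.4}$$
If $t\le1/4$, relevance gives $m^2m_k<N_0^3$. Since $m_k\le m$, we get $mm_k<N_0^2$, while $\eta^4n^2=N_0^{2-8t}n^{4\delta}$. If $t>1/4$, the numerator is at most $n^{-8\delta}$ and the denominator is $n^{-4\delta}$. This proves (B.4).

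**Step 2: One Round Without Noise.** Start with $R=I$. In round $j=0,1,\dots$, put
$$\lambda=2^j\eta/\alpha,\qquad E=C_1^2\alpha^2(3/\Lambda)^j.$$
We maintain the invariant
$$\rho:=R\theta=s+e,\qquad\|s\|_*\le\lambda/2,\qquad\|e\|^2\le E.\tag{B.5}$$
It holds initially with $s=0$. After $\lceil12/\delta\rceil$ rounds we have $E\le\eta^2$, and (B.5) gives the second bound in (B.3).

For nonnegative weights $\tau=(\tau_b)$, define
$$K_\tau=\sum_b\tau_bW_b^*W_b,\qquad R_\tau=(I+K_\tau)^{-1},\qquad|\tau|=\sum_b\frac{\tau_b}{\omega_b^2},$$
$$\mathcal L(\tau)=\langle\rho,R_\tau\rho\rangle+\lambda^2|\tau|.$$
A round selects $\hat\tau$ and replaces $R$ by $R_{\hat\tau}R$.

The function $\mathcal L$ is continuous and coercive. Let $\tau^*$ minimize it, and put $s'=R_{\tau^*}\rho$. The first-order conditions are $\|W_bs'\|^2\le\lambda^2/\omega_b^2$, with equality when $\tau_b^*>0$. Thus $\|s'\|_*\le\lambda$.

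Put $y_\tau=\rho-(I+K_\tau)s'=(K_{\tau^*}-K_\tau)s'$. Expanding $\langle y_\tau,R_\tau y_\tau\rangle$ gives
$$\mathcal L(\tau)-\mathcal L(\tau^*)=\big\{\lambda^2|\tau|-\langle s',K_\tau s'\rangle\big\}+\langle y_\tau,R_\tau y_\tau\rangle.\tag{B.6}$$
The term in braces is nonnegative, and vanishes when the support of $\tau$ lies in that of $\tau^*$. Since $R_\tau^2\preceq R_\tau$,
$$\|R_\tau\rho-s'\|^2\le\mathcal L(\tau)-\mathcal L(\tau^*).$$
The invariant therefore passes to the next round if
$$\mathcal L(\hat\tau)-\mathcal L(\tau^*)\le3E/\Lambda.\tag{B.7}$$

We next reduce the search to a finite set. With $f=K_{\tau^*}s'=\rho-s'$,
$$\lambda^2|\tau^*|=\langle s',f\rangle=\langle s,f\rangle+\langle e,f\rangle-\|f\|^2\le\tfrac12\lambda^2|\tau^*|+\tfrac14E,$$
so $\lambda^2|\tau^*|\le E/2$. Draw the numbers $\Lambda\tau_b$ independently from Poisson laws with means $\Lambda\tau_b^*$. Then $\mathbb E|\tau|\le E/(2\lambda^2)$. By (B.6),
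$$\mathbb E\{\mathcal L(\tau)-\mathcal L(\tau^*)\}\le\mathbb E\|y_\tau\|^2\le\frac1\Lambda\sum_b\tau_b^*\|W_bs'\|^2\le\frac E{2\Lambda}.$$
Call $\tau$ a *candidate* if its entries are multiples of $1/\Lambda$ and $|\tau|\le2E/\lambda^2$. By two applications of Markov's inequality, some candidate $\tau^\circ$ satisfies
$$\mathcal L(\tau^\circ)-\mathcal L(\tau^*)\le2E/\Lambda.\tag{B.8}$$

**Step 3: Size and Number of the Candidates.** Let $\tau^{\le k}$ keep only the blocks of type at most $k$, and put
$$L_{\tau,k}=\big(R_{\tau^{\le k-1}}-R_{\tau^{\le k}}\big)^{1/2}R.$$
The operator in parentheses lies between $0$ and $I-R_\tau$. Telescoping gives
$$\mathcal L(\tau)=\|\rho\|^2-\sum_k\|L_{\tau,k}\theta\|^2+\lambda^2|\tau|.\tag{B.9}$$
For every candidate, $L=L_{\tau,k}$ is a contraction and
$$\|L\theta\|^2\le3E,\qquad\|L\|_{\rm HS}^2\le D_k:=\frac{2mE\alpha_k^2}{\lambda^2},\qquad\|LX\|^2\lesssim\bar D.\tag{B.10}$$

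For the first bound, $I-R_\tau$ is dominated by both $I$ and $K_\tau$. Hence (B.5) gives $\|L\theta\|^2\le2\langle s,K_\tau s\rangle+2E\le3E$.

For the second, positive semidefinite $K,K'$ satisfy
$$\operatorname{tr}\{(I+K)^{-1}-(I+K+K')^{-1}\}=\int_0^1\operatorname{tr}\{(I+K+uK')^{-2}K'\}\,du\le\operatorname{tr}K'.$$
The blocks of type $k$ have total trace at most $m\alpha_k^2|\tau|\le D_k$.

For the third, every candidate in every round has $\sum_b\tau_b\le|\tau|\lesssim\alpha^4/\eta^2$. Thus $\operatorname{tr}K_\tau\lesssim\bar D$ and $\langle X,K_\tau X\rangle\lesssim\bar D$. We also have
$$I-R_\tau R=(I-R_\tau)+R_\tau(I-R),\qquad(I-R_\tau)^2\preceq K_\tau.$$
Induction over the bounded number of rounds gives $\|I-R\|_{\rm HS}^2\lesssim\bar D$ and $\|(I-R)X\|^2\lesssim\bar D$. The former is the first bound in (B.3). The latter completes (B.10), because $\|LX\|\le\langle X,K_\tau X\rangle^{1/2}+\|(I-R)X\|$.

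A candidate places at most $2\Lambda E\alpha_k^2/\lambda^2$ units of weight $1/\Lambda$ on type $k$. If this number is below one, then $L_{\tau,k}=0$ and we ignore that type. Since $\alpha_k^2m_k=m_k^{1-2t}$ grows geometrically in $k$, the number of possible $\tau^{\le k}$ is at most $e^{H_k}$, where
$$H_k=C_2\,\Lambda E\lambda^{-2}\alpha_k^2m_k\log n\ \ge\ \log n.$$

**Step 4: Selection from the Data.** Condition on the earlier rounds, and take two fresh folds, each of size $q\asymp n/\log n$. Let $\hat\theta_1,\hat\theta_2$ be the means of $X$ on these folds. Let $\|f\|_{(i)}^2$ be the mean of $\langle X,f\rangle^2$ on fold $i$. Call a candidate *admissible* if, for every $k$, the operator $L=L_{\tau,k}$ satisfies
$$\|L\hat\theta_1\|^2+\|L^*L\hat\theta_1\|_{(2)}^2\le\Lambda(E+D_k/n),\tag{B.11}$$
$$\|L^*v\|_{(1)}^2\le\Lambda(1+\bar D/n)\|v\|^2\quad\text{for all }v.\tag{B.12}$$
These conditions can be checked from the data, and $\tau=0$ satisfies them. Choose $\hat\tau$ to maximize
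$$\sum_k\langle L_{\tau,k}\hat\theta_1,L_{\tau,k}\hat\theta_2\rangle-\lambda^2|\tau|$$
over the admissible candidates.

The candidate $\tau^\circ$ does not depend on the fresh folds. For this candidate, the left side of (B.11) has mean $O(E+D_k/q)$ by (B.10). So (B.11) fails with probability $O(\Lambda^{-1}\log n)$ for each $k$. Apply (B.2) to the matrices $q^{-1}(LX)\otimes(LX)$. This shows that (B.12) fails with probability at most $n^{O(1)}e^{-c\Lambda/\log n}$. Hence $\tau^\circ$ is admissible with probability $1-O(\Lambda^{-1}\log^2n)$.

For any candidate,
$$\langle L\hat\theta_1,L\hat\theta_2\rangle-\|L\theta\|^2=\langle\hat\theta_1-\theta,L^*L\theta\rangle+\langle\hat\theta_2-\theta,L^*L\hat\theta_1\rangle.$$
Apply (B.1) with $x=2H_k$ to each term. For the first, (B.10) and (B.12) allow $V=C\Lambda E(1+\bar D/n)$. For the second, condition on fold 1; then (B.11) allows $V=C\Lambda(E+D_k/n)$. Take a union bound over the $e^{H_k}$ operators and over $k$. With probability $1-O(n^{-1}\log n)$, all admissible candidates satisfy
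$$\big|\langle L\hat\theta_1,L\hat\theta_2\rangle-\|L\theta\|^2\big|^2\lesssim\Lambda\log n\,\Big(E+\frac{E\bar D}n+\frac{D_k}n\Big)\frac{H_k}n.$$
Using $\lambda\ge\eta/\alpha$, $m_k\le m$ and $\alpha\le\alpha_k$, we find
$$\frac{H_k}{nE}\lesssim\Theta_k^{1/2}\Lambda\log n,\qquad\frac{\bar DH_k}{n^2E}\lesssim\Theta_k\Lambda\log n,\qquad\frac{D_kH_k}{n^2E^2}\lesssim\Theta_k\Lambda\log n.$$
By (B.4), the error for each type is $O(E\Lambda^{-3}\log n)$. The total over all types is at most $E/(2\Lambda)$ for large $n$.

Now (B.9) gives $\mathcal L(\hat\tau)\le\mathcal L(\tau^\circ)+E/\Lambda$. Together with (B.8), this proves (B.7), and hence (B.3). All pairs $(l,\phi)$ can share the same folds, since a union bound over them leaves failure probability $O(\Lambda^{-1}\log^3n)$. ∎

### B.3 Proof of Lemma 4.3

**Bias.** By independence,
$$\mathbb E\widehat J=\sum_{\sigma\in\Sigma}\int(\Omega\nu)\prod_iQ_{\sigma_i}g_i.$$
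Lemma 4.1 gives $\|Q_0g_i\|_\infty\lesssim1$. Up to powers of $\log n$, it also gives $\|Q_1g_i\|_\infty\lesssim N_0^{-t}$ and $\|Q_2g_i\|_\infty\lesssim N_1^{-t}$. An omitted word has at least three nonzero letters or at least two letters 2. By (4.1), its product has sup norm $O(\varepsilon_n(\log n)^{O(1)})$. Since $\|\Omega\nu\|\lesssim1$, property 3 of Lemma 4.2 yields
$$|\mathbb E\widehat J-J|\lesssim(\eta+\varepsilon_n)(\log n)^{O(1)}.$$
This is $o(n^{-1/2})$ when $t>1/4$.

**Variance.** For a finite-rank projection $Q$, we have $\operatorname{Var}\{(Q\hat g_i)(z)\}\lesssim Q(z,z)/n$. For $\sigma\in\{0,1\}$, Lemma 4.1 therefore gives
$$\sup_z\operatorname{Var}\{(Q_\sigma\hat g_i)(z)\}\lesssim N_\sigma(\log n)^d/n.\tag{B.13}$$
This tends to zero for $\sigma=0$, and also for $\sigma=1$ when $t>1/4$.

Fix a word in $\Sigma$. Replace its random factors by their means one at a time, in decreasing order of their letters, with $\hat\nu$ last. The increment at factor $i$ is
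$$\langle\hat g_i-g_i,\ Q_{\sigma_i}\widehat G_i\rangle,$$
where $\widehat G_i$ is the current product of all other factors, including $\Omega\hat\nu$. This product is independent of $\hat g_i$. It has no random factor with letter 2, and at most one with letter 1. Also,
$$\mathbb E\|\Omega\hat\nu-\Omega\nu\|^2\lesssim\|\Omega\|_{\rm HS}^2/n.$$
By independence and (B.13), the increment has second moment at most a constant times
$$\frac1n\Big(1+\frac{\|\Omega\|_{\rm HS}^2}n\Big)\Big(1+\frac{N_1(\log n)^d}n\Big).$$
The last increment is $\langle\hat\nu-\nu,\Omega^*\prod_iQ_{\sigma_i}g_i\rangle$, with second moment $O(1/n)$.

If $t\le1/4$, then $N_1\ge n$. All these second moments are then $O(N_1^2n^{-3}(\log n)^d)=O(\varepsilon_n^2(\log n)^d)$, which proves the first claim.

**Linearization.** Let $t>1/4$. Uniformly over Hölder balls, $\Omega f$, $\Omega^*f$ and $Q_0f$ converge to $f$ in $L^2$, while $Q_1f$ and $Q_2f$ converge to zero. This holds because all these operators are bounded, and act as the identity or as zero on the range of $\mathbf P_l$ for some $l\to\infty$. In particular, $\mathbb E\|\Omega\hat\nu-\nu\|^2\to0$.

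By (B.13), Lemma 4.1 and independence, $Q_{\sigma_i}\widehat G_i$ converges in mean square in $L^2$. Its limit is $\nu\prod_{j\ne i}g_j$ for the zero word, and zero for every other word. Likewise, $\Omega^*\prod_iQ_{\sigma_i}g_i$ converges to $\prod_ig_i$ for the zero word, and to zero otherwise. Replacing these functions by their limits changes each increment by a term with second moment $o(1/n)$, uniformly. This proves the second claim. ∎

### B.4 Proof of Theorem 3.1

Fix $a$. Use $\lfloor n/\log n\rfloor$ observations to form a histogram estimate of $g$, on cubes with side of order $n^{-1/(2d)}$. By Bernstein's inequality, its sup-norm error is $O(n^{-c})$ with probability tending to one, for a fixed $c>0$.

The function $g$ lies in a known compact class of Hölder functions bounded away from zero. Let $g_0$ be the point nearest to the histogram in a finite sup-norm $1/n$-net of this class. Then $\|g_0-g\|_\infty\lesssim n^{-c}$ with probability tending to one. Choose $\bar k\ge\max\{2,1/c\}$, so that the remainder in (4.2) is $O(1/n)$ on this event.

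Given $g_0$, each $\nu_k$ satisfies the hypotheses of Lemma 4.2 with
$$\xi_k=\mathbb 1\{A=a\}\,Y/g_0(\mathbf Z)^{k+1}.$$
Use another $\lfloor n/\log n\rfloor$ observations to learn an operator for each $k<\bar k$. Take the class $\mathcal A(C)$ large enough to contain all the products $p_1p_2g^k$.

Split the remaining observations into $\bar k+2$ equal folds, discarding at most $\bar k+1$ of them. Each fold supplies a sample version through an empirical mean:

- One fold gives the $\langle\hat\nu_k,f\rangle$, as means of $\xi_kf(\mathbf Z)$.
- One gives $\langle\hat p_1,f\rangle$, as the mean of $\int f(\mathbf Z_1,z_2)\,dz_2$.
- One gives $\langle\hat p_2,f\rangle$, as the mean of $\int f(z_1,\mathbf Z_2)\,dz_1$.
- Each of the other $\bar k-1$ folds gives a copy of $\langle\hat g,f\rangle$, as the mean of $\mathbb 1\{A=a\}f(\mathbf Z)$.

Estimate each integral in (4.2) by Lemma 4.3. Let $\widehat T_a$ be the resulting estimate, averaged over the cyclic assignments of folds to these roles. Put $\widehat{\mathrm{WCDE}}=\widehat T_1-\widehat T_0$.

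If $t\le1/4$, the error is $O_P(n^\delta\varepsilon_n(\log n)^{O(1)})$ uniformly. Since $\delta$ is arbitrary, part 1 follows.

If $t>1/4$, add the linear terms of Lemma 4.3. Replacing $g_0$ by $g$ in these centered averages changes them by $o_P(n^{-1/2})$. The polynomial $\sum_kc_kx^k$ has value $1$ and derivative $-1$ at $x=1$, so $\sum_kc_k=1$ and $\sum_kkc_k=-1$. After cyclic averaging, the linear part is the centered empirical mean of
$$\mathbb 1\{A=a\}\frac{p_1p_2}{g}(\mathbf Z)\,\{Y-\mu_a(\mathbf Z)\}+\int\mu_a(\mathbf Z_1,z_2)p_2(z_2)\,dz_2+\int\mu_a(z_1,\mathbf Z_2)p_1(z_1)\,dz_1.$$
This is the empirical mean of $\psi_a$ in (2.2) over $n-o(n)$ observations. Since $\psi_a$ is uniformly bounded with mean zero, it differs from the mean over all $n$ observations by $o_P(n^{-1/2})$. Part 2 follows. ∎

### B.5 Proof of Remark 4.4

Take the bumps of Appendix A on two disjoint sets of $\kappa$ coordinates. Choose $\ell$ to be a power of two with $4N\le m^2\lesssim N$. Let $s$ and $s'$ range over the rows of an $m\times m$ Hadamard matrix. The $m^2$ functions $\zeta_s\zeta'_{s'}$ are orthogonal, with a common norm that does not depend on $h$. Call their normalized versions $u_j$. By Cauchy–Schwarz,
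$$\sum_j\langle\Omega u_j,u_j\rangle\le m\|\Omega\|_{\rm HS}\le m^2/2,$$
so $\langle u_j-\Omega u_j,u_j\rangle\ge1/2$ for some $j$. For that sign pair and a small constant $c>0$, take $\nu=ch^\beta\zeta_s\zeta'_{s'}$ and $F=c\,(h^\beta\zeta_s)(h^\beta\zeta'_{s'})$. These lie in the required classes, and
$$\langle\nu-\Omega\nu,F\rangle\gtrsim h^{3\beta}\asymp N^{-3t/2}.\qquad∎$$
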